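# Approximation Thresholds for Density-Constrained Graph Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-constrained clustering asks for a partition of a graph that has intracluster density at least α and minimizes a cut-based objective. Görke, Schumm and Wagner introduced 42 variants of this problem, proved three of them NP-hard for α = 1, and conjectured hardness for the others. We prove the conjecture for every fixed rational α ∈ (0,1] and strengthen it for α < 1. Unless P = NP, no variant can then be approximated within $n^{1-\varepsilon}$, even on connected graphs, and 20 variants cannot be approximated within $n^{2-\varepsilon}$. For 34 variants we give algorithms that match the exponent of the lower bound.

## 1 Introduction

One way to reconcile dense clusters with sparse cuts is to prescribe the density and optimize the cuts. Görke, Schumm and Wagner [7] formalize this with three intracluster and fourteen intercluster measures. They prove NP-hardness when the objective is the number of intercluster edges, using the threshold α = 1, and conjecture it for all other combinations. The problem is studied experimentally in [8] and is also treated in the dissertation of Kappes [11].¹

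The case settled in [7] is Cluster Deletion [13]. It has a 2-approximation [14], and Cao and Xu [2] recently showed it to be as hard to approximate as Vertex Cover. These results concern partitions into cliques. We know of no earlier approximation lower bound for a fixed α < 1.

We show that every threshold strictly between 0 and 1 makes all 42 combinations hard to approximate within polynomial factors, and we determine the exact exponent for 34 of them. Our instances consist of large, well-connected blocks joined by few edges, and one lemma evaluates all fourteen objectives on them. For the minimum density constraint we borrow an idea from balanced partitioning: Andreev and Räcke [1] encode the numbers of a packing problem by components, and Feldmann and Foschini [3] obtain polynomial gaps for connected instances. For the global constraint we adapt the reduction of [7]. The average constraint needs a separate stability argument.

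¹ We have not been able to compare with the full text of [11], and so claim no priority for the plain NP-hardness of any individual combination.

**Notation and Preliminaries.** Graphs $G=(V,E)$ are simple and unweighted, with $n$ vertices, $m$ edges and no isolated vertex. A *clustering* $\mathcal C$ is a partition of $V$ into *clusters*, and $\{V\}$ is the *all-clustering*. A set $A$ has $n_A$ vertices, $m_A$ inner edges, $x_A$ outgoing edges and volume $v_A=\sum_{v\in A}\deg(v)$. Disjoint sets $A,B$ are joined by $m_{A,B}$ edges.

The threshold α is a fixed rational with denominator $q$. For α < 1 we set $c=\lceil\alpha/(1-\alpha)\rceil$. Hidden constants may depend on α.

## 2 Quality Measures

We recall the measures of [7]. Let $\mathsf{id}(C)=m_C/\binom{n_C}{2}$, with value 1 for a singleton. The minimum and the average of $\mathsf{id}$ over all clusters are mid and aid. Further, $\mathsf{gid}=\sum_C m_C/\sum_C\binom{n_C}{2}$, with value 1 if all clusters are singletons. Define the *slack*

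$$\mathsf{sl}(C)=m_C-\alpha\binom{n_C}{2},\qquad \mathsf{sl}(\mathcal C)=\sum_{C\in\mathcal C}\mathsf{sl}(C).$$

Then mid ≥ α iff every cluster has nonnegative slack, and gid ≥ α iff $\mathsf{sl}(\mathcal C)\ge0$. Up to its sign and an additive constant, $\mathsf{sl}(\mathcal C)$ is the LambdaCC objective [14].

The measure nxe counts intercluster edges, and gxd divides this count by the number of separated vertex pairs. Table 1 lists the other twelve objectives. *Pairwise* measures range over the cuts $(A,B)$ between two clusters, and *isolated* measures over the cuts $(C,V\setminus C)$. All objectives are 0 on the all-clustering.

*Table 1: Cut-based objectives*

| | value of cut $(A,B)$ | max. pw. | av. pw. | max. is. | av. is. |
|---|---|---|---|---|---|
| density | $m_{A,B}/(n_An_B)$ | mpxd | apxd | mixd | aixd |
| expansion | $m_{A,B}/\min\{n_A,n_B\}$ | mpxe | apxe | mixe | aixe |
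| conductance | $m_{A,B}/\min\{v_A,v_B\}$ | mpxc | apxc | mixc | aixc |

Every cut satisfies

$$\frac{\text{expansion}}{n}\le\text{density}\le\text{expansion},\qquad \frac{\text{expansion}}{n}\le\text{conductance}.\tag{1}$$

### 2.1 Problem Statement

*Problem* (Density-Constrained Clustering). Fix an intracluster measure, an objective $f$ and α. Call a clustering *feasible* if its intracluster measure is at least α. Given $G$, find a feasible clustering that minimizes $f$.

*Table 2: Exponents θ. Starred entries are lower bounds only.*

| objective | mid | aid | gid |
|---|---|---|---|
| nxe, gxd | 2 | 1 | 1 |
| mixc, aixc | 2 | 2 | 2 |
| mixd, aixd, mixe, aixe, mpxd, apxd | 2 | 2 | 1* |
| mpxe, apxe, apxc | 1 | 1 | 1 |
| mpxc | 1* | 1 | 1* |

**Theorem 1.** *Consider any of the 42 combinations, and let θ be its entry in Table 2.*

1. *For every fixed rational α ∈ (0,1) and ε > 0, it is NP-hard to approximate the problem on connected graphs within $n^{\theta-\varepsilon}$.*
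2. *For these α and the 34 unstarred combinations, a polynomial-time algorithm achieves on connected graphs the ratio $n^2$ if θ = 2, and $O(n\log^3n)$ if θ = 1.*
3. *For α = 1 the problem is NP-hard.*

We prove the three parts in Sect. 3, Sect. 4 and App. B, respectively.

## 3 Complexity

Throughout this section, 0 < α < 1.

### 3.1 Block Graphs

Each reduction takes an instance $I$ and a scale $N$. We write $a\lesssim b$ if $a\le p(|I|)\,b$ for a polynomial $p$ independent of $N$. We write $O^*(b)$ for a term of absolute value $\lesssim b$. The scale is always at least a sufficiently large polynomial in $|I|$.

The graph $\operatorname{band}(s,e)$ has vertex set $\mathbb Z_s$. Its edges are the first $e$ vertex pairs in order of increasing cyclic distance. Its degrees differ by at most 2. A *block graph* is a connected graph consisting of

- $\lesssim1$ disjoint *blocks*, each an induced band with $N\le s\lesssim N$ vertices and $\gtrsim N^2$ edges,
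- $\lesssim1$ further vertices, called *free*, and
- $\lesssim1$ further edges, called *links*.

Given a clustering, choose for each block a cluster that contains the largest number of its vertices, and call it the *home* of the block. A block vertex outside its block's home is a *stray*, and μ denotes the number of strays. A cluster that is the home of no block is *extra*. The *rounding* $\mathcal C^*$ of $\mathcal C$ results from moving all strays home and discarding empty clusters.

To put the objectives on one scale, let $\hat f=f$ for nxe, $\hat f=Nf$ for the four expansion measures, and $\hat f=N^2f$ for the other nine. The next lemma is proved in App. A.

**Lemma 2.** *Every clustering of a block graph satisfies the following.*

- **(a)** *If μ = 0 and no cluster is extra, then $\hat f\lesssim1$ for all $f$.*
- **(b)** *If μ ≥ 1, then $\hat f\gtrsim N$ for all $f$, and $\hat f\gtrsim\mu N$ for all $f$ except mpxe, apxe, mpxc and apxc.*
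- **(c)** *If some cluster is extra, then $\hat f\gtrsim N$ for all $f$ in Table 1, and $\hat f\gtrsim N^2$ for mixc and aixc. If there are no free vertices, the latter bound also holds for mixd, aixd, mixe, aixe, mpxd and apxd.*

It remains to make the density constraint force strays or extra clusters whenever $I$ is unsolvable.

### 3.2 Minimum Density

The following problem is NP-hard, since it contains 3-Partition [4].

*Problem* (Exact Packing). Given positive integers $a_1,\dots,a_p$ in unary with sum $rW$, can they be divided into $r$ groups of sum $W$?

Fix a positive integer κ with $\alpha(1+1/\kappa)^2<1$. Let $b=\kappa W$ and $L=b+W$, and let $4q$ divide $N$. We create an *item* $\operatorname{band}(a_iN,\alpha a_iN^2/4)$ for each $i$, and $r$ *bins*

$$\operatorname{band}\Big(bN,\ \alpha\binom{LN}{2}-\frac{\alpha WN^2}{4}\Big).$$

The bins exist by the choice of κ. Links join all these blocks along a path.

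**Lemma 3.** *If $I$ is solvable, some clustering with mid ≥ α has no stray and no extra cluster. Otherwise every clustering with mid ≥ α has $\mu\gtrsim N$.*

*Proof.* Given a solution, unite each group of items with one bin. Every cluster has $LN$ vertices and at least $\alpha\binom{LN}{2}$ edges.

Now let $I$ be unsolvable and $\mathcal C$ feasible. A cluster of $\mathcal C^*$ with $sN$ vertices and $j$ bins has slack

$$-\frac{\alpha N^2}{2}\Delta+O^*(N),\qquad\text{where }\Delta=s^2-jL^2-\frac{s-jL}{2}.$$

The numbers $s-jL$ sum to zero over all clusters. If every cluster with $s\ge jL$ had $(j,s)=(1,L)$, then all clusters would, and $I$ would be solvable. So some cluster has $s\ge jL$ and $(j,s)\ne(1,L)$.

If $j=0$, then $\Delta\ge1/2$. If $j\ge1$, then $s>L$ and $\Delta\ge s^2-jL^2-L(s-jL)=s(s-L)\ge1$. This cluster therefore has slack at most $-\alpha N^2/5$. The corresponding cluster of $\mathcal C$ has nonnegative slack and differs from it in at most μ vertices. Each of these changes the slack by at most $n$, so $\mu\gtrsim N$. □

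This proof is unaffected if we omit the links. Since an objective vanishes iff no edge is cut, we also obtain the following.

**Corollary 4.** *For mid and each of the fourteen objectives, it is NP-hard to decide whether the optimum of a possibly disconnected graph is 0. Thus no finite ratio is achievable on general graphs unless P = NP.*

### 3.3 Average Density

We reduce from Clique [4]. Let $I=(H,k)$ with $1\le k\le|V(H)|$. Let $16kqc$ divide $N$, and put

$$\rho=\frac{\alpha}{8k},\qquad\beta=\alpha+\frac{\alpha-\rho}{c}\le1 .$$

We use three kinds of blocks:

- a *vertex block* $B_v=\operatorname{band}(N,\alpha\binom N2)$ for each $v\in V(H)$,
- $c$ *dense blocks* $\operatorname{band}(N,\beta\binom N2)$, and
- one block $Z=\operatorname{band}(3kN,e_Z)$, where

$$e_Z=\rho\binom{4kN}{2}-k\alpha\binom N2-k-\binom k2=\frac{\alpha kN^2}{2}+O^*(N).$$

One link joins $Z$ to each other block, and one link joins $B_u$ to $B_v$ for each edge $uv$ of $H$. The parameters make it best for $Z$ to absorb exactly $k$ vertex blocks, after which the links decide feasibility.

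**Lemma 5.** *If $H$ has a $k$-clique, some clustering with aid ≥ α has no stray and no extra cluster. Otherwise every clustering with aid ≥ α has an extra cluster or $\mu\gtrsim N$.*

*Proof.* Feasibility means that $\Phi(\mathcal C):=\sum_{C}(\mathsf{id}(C)-\alpha)\ge0$. Call a clustering *standard* if it unites $Z$ with the vertex blocks of a $k$-set $T\subseteq V(H)$ and keeps every other block as a cluster. If $T$ spans $m_T$ edges of $H$, then

$$\Phi=\Big(m_T-\binom k2\Big)\Big/\binom{4kN}{2}.\tag{2}$$

This proves the first claim. From now on assume that $H$ has no $k$-clique, so that (2) is always negative.

*Clusterings without strays.* In this step we suppress errors $O^*(1/N)$. The density of $Z$ is $\zeta=\alpha/(9k)$, so the clustering into single blocks has $\Phi=\zeta-\rho$. Define the *gain* of a cluster as its term in Φ minus the terms of its individual blocks.

Consider a cluster of at least two blocks that avoids $Z$, and let $\gamma\ge\alpha$ be the largest density of its blocks. The cluster has density at most $\gamma/2$, and the terms of its blocks sum to at least $\gamma-\alpha$. Its gain is thus at most $-\gamma/2\le-\alpha/2$.

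Suppose the cluster of $Z$ contains $j$ further blocks, $i$ of them dense. Its density is

$$\frac{\alpha(k+j)+i(\beta-\alpha)}{(3k+j)^2}=\rho-\rho\frac{(j-k)^2}{(3k+j)^2}+\frac{i(\beta-\alpha)}{(3k+j)^2}.$$

Its gain is therefore at most

$$\rho-\zeta-\rho\frac{(j-k)^2}{(3k+j)^2}-\frac{i(\beta-\alpha)}2 .$$

Adding all gains to $\zeta-\rho$, we find an $\eta\gtrsim1$ such that every nonstandard clustering without strays has $\Phi\le-\eta$.

*Clusterings with few strays.* Let $\mathcal C$ have no extra cluster, and let $1\le\mu\le N/2$. Its clusters correspond bijectively to those of $\mathcal C^*$. Let $D\in\mathcal C^*$ have $s$ vertices, density $r$ and minimum inner degree $d$. Suppose the corresponding $C\in\mathcal C$ arises from $D$ by removing $a$ vertices and adding $b$ vertices.

The added vertices are joined to $D$ by links only. Hence

$$m_C\le m_D-ad+O^*(\mu^2),\qquad\binom{n_C}{2}=\binom s2+(b-a)s+O(\mu^2).$$

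Dividing $m_C-r\binom{n_C}2$ by $\binom{n_C}2$ gives

$$\mathsf{id}(C)-\mathsf{id}(D)\le\frac{2}{s^2}\big(a(rs-d)-brs\big)+O^*(\mu^2/N^2).\tag{3}$$

If $\mathcal C^*$ is nonstandard, this yields $\Phi(\mathcal C)\le-\eta+O^*(\mu/N)$, so feasibility requires $\mu\gtrsim N$.

Let $\mathcal C^*$ be standard. If $D$ is a single block, then $rs-d\le3$ and $r\ge\alpha$, so (3) is at most $-2\alpha b/N$, up to the error term. For the cluster of $Z$, with parameters $a_Z$ and $b_Z$, we have $s=4kN$ and $r=\rho+O^*(N^{-2})$. Here (3) is at most $\rho(a_Z-b_Z)/(2kN)$, again up to the error term.

The other clusters receive $\mu-b_Z$ vertices in total, so $a_Z\le\mu-b_Z$. Summing over all clusters and using $\rho/k\le2\alpha$, we obtain

$$\Phi(\mathcal C)-\Phi(\mathcal C^*)\le\frac{\rho(\mu-2b_Z)}{2kN}-\frac{2\alpha(\mu-b_Z)}{N}+O^*\Big(\frac{\mu^2}{N^2}\Big)\le-\frac{\rho\mu}{2kN}+O^*\Big(\frac{\mu^2}{N^2}\Big).$$

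Since $\Phi(\mathcal C^*)<0$, feasibility again requires $\mu\gtrsim N$. □

### 3.4 Global Density

We give two reductions from the following NP-hard problem [4].

*Problem* (X3C). Given a set $X$ of ν elements and a family $\mathcal S$ of σ three-element subsets, does some subfamily partition $X$?

We may assume that each element lies in some set. By adding disjoint new triples we also ensure that σ ≥ 2 and that $q$ divides ν. Let $M=4q\nu^2$, and let $2q$ divide $N$.

**Pairwise and Isolated Measures.** For each $S\in\mathcal S$ take a block $B_S=\operatorname{band}(N,\alpha\binom N2)$. In one of these bands, increase the number of edges by $\nu(\alpha N-M-1+\alpha)$. The elements of $X$ are free vertices and form a clique. Whenever $x\in S$, link $x$ to $M$ vertices of $B_S$.

**Lemma 6.** *If $I$ is solvable, some clustering with gid ≥ α has no stray and no extra cluster. Otherwise every clustering with gid ≥ α has an extra cluster.*

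*Proof.* A clustering without extra clusters has at most σ clusters. Pad it with empty sets to exactly σ, and write the sizes as $N+t_i$, so that $\sum_it_i=\nu$. If λ is the number of links, then

$$\mathsf{sl}(\mathcal C)=\lambda-\nu(M+1-\alpha)-\mathsf{nxe}(\mathcal C)-\alpha\sum_i\frac{t_i(t_i-1)}2 .$$

Feasibility thus implies $\mathsf{nxe}\lesssim1$ and $|t_i|\lesssim1$. By Lemma 2(b) there is no stray, and so the $i$-th cluster consists of exactly one block and $t_i$ elements.

In any clustering of this form, let $g$ count the elements $x$ clustered with a block $B_S$ such that $x\in S$. Then

$$\mathsf{sl}(\mathcal C)=M(g-\nu)+(1-\alpha)\Big(\sum_i\binom{t_i}2-\nu\Big).$$

This is negative if $g<\nu$. If $g=\nu$, then $t_i\le3$, so $\binom{t_i}2\le t_i$ with equality iff $t_i\in\{0,3\}$. Hence the slack is nonnegative exactly when the clustering describes an exact cover. □

**Global Measures.** An extra cluster of free vertices costs little under nxe and gxd, so these objectives need a second graph. Its *core* is the graph of [7] with larger cliques. The set $X$ is a clique, and each $S\in\mathcal S$ has a clique $K_S$ of size $M$ that is completely joined to the three elements of $S$. All core vertices are free. Put

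$$\tau=(1-\alpha)\Big(\sigma\binom M2+\nu M+\nu\Big),$$

and attach the blocks $\operatorname{band}(N,\alpha\binom N2)$ and $\operatorname{band}(N,\alpha\binom N2-\tau)$ to the core by one link each.

**Lemma 7.** *If $I$ is solvable, some clustering with gid ≥ α has $\mathsf{nxe}\lesssim1$ and $\mathsf{gxd}\lesssim N^{-2}$. Otherwise every clustering with gid ≥ α has a stray.*

*Proof.* Consider a clustering of the core with maximum slack. It has three properties.

First, no $K_S$ is split, by the usual argument for twins (cf. [10]). If $u,v\in K_S$ were separated, consider moving $u$ to the cluster of $v$, or $v$ to the cluster of $u$. The two changes in slack sum to $2(1-\alpha)>0$, so one of the moves improves.

Second, no two cliques $K_S$ share a cluster, since splitting one off would gain at least $\alpha M^2-3M>0$.

Third, each $x\in X$ is clustered with some $K_S$ with $x\in S$. Otherwise its pairs contribute at most $(1-\alpha)(\nu-1)$ to the slack, whereas they would contribute at least $(1-\alpha)M$ in such a cluster.

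Let $t_S\le3$ be the number of elements clustered with $K_S$. The slack equals $\tau+(1-\alpha)\big(\sum_S\binom{t_S}2-\nu\big)$. So the maximum slack of the core is τ if $I$ is solvable, and less than τ otherwise.

In the solvable case, add the two blocks as clusters. The total slack is 0, only links are cut, and at least $N^2$ pairs are separated.

In the unsolvable case, consider a clustering without strays. If both blocks are clusters, its slack is less than $\tau-\tau=0$. If a block shares its cluster with any other vertex, the slack is at most $-\alpha N+O^*(1)<0$. □

*Proof (of Theorem 1, part 1).* In all four reductions, a solvable instance has a feasible clustering with $\hat f\lesssim1$, by Lemma 2(a) or Lemma 7. For an unsolvable instance, every feasible clustering has $\hat f\gtrsim N^\theta$:

- For mid, combine Lemma 3 with Lemma 2(b).
- For aid, combine Lemma 5 with Lemma 2(b) and (c). There are no free vertices, so an extra cluster also implies μ ≥ 1.
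- For gid, combine Lemma 6 with Lemma 2(c), and Lemma 7 with Lemma 2(b).

Let $p=p(|I|)$ bound all hidden polynomials, so that the gap is at least $N^\theta/p^2$ and $n\le pN$. We may assume ε < 1. Choose an admissible $N>p^{4/\varepsilon}$ of polynomial size. Then the reduction runs in polynomial time and its gap exceeds $n^{\theta-\varepsilon}$. □

## 4 Approximation Algorithms

Let $G$ be connected and 0 < α < 1. All our algorithms first test the all-clustering and return it if it is feasible. We may therefore assume that every feasible clustering has at least two clusters.

**Greedy Agglomeration.** For most combinations, the lower bound already exhausts the range of the objective.

**Lemma 8.** *Every feasible clustering is an $n^2$-approximation. For mpxe, apxe and apxc, the singletons are an $O(n)$-approximation.*

*Proof.* Consider a clustering with $k\ge2$ clusters. All its isolating cuts have expansion at least $1/n$. Root a spanning tree of the adjacency graph of the clusters. The cut between a cluster $C$ and its parent has expansion at least $1/n_C$. By convexity, these values sum to at least $(k-1)^2/n\ge\binom k2/n$.

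Thus all four expansion measures lie in $[1/n,n]$. By (1), the density and conductance measures of Table 1 lie in $[1/n^2,1]$. So does gxd, and $1\le\mathsf{nxe}\le n^2$. This proves the first claim.

The singletons have $\mathsf{apxe}\le\mathsf{mpxe}\le1$ and

$$\mathsf{apxc}\le\binom n2^{-1}\sum_{uv\in E}\Big(\frac1{\deg u}+\frac1{\deg v}\Big)=\frac2{n-1}.\qquad\square$$

The greedy agglomeration of [7] starts from singletons, stays feasible and never increases the objective. It therefore inherits both bounds.

**Corollary 9.** *Unless P = NP, greedy agglomeration preceded by a test of the all-clustering has the optimal exponent for the 20 combinations with θ = 2 and for the nine combinations with mpxe, apxe or apxc.*

**Global Measures.** The $k$-multicut problem asks for a minimum set of edges whose removal disconnects at least $k$ out of a given set of vertex pairs. Golovin, Nagarajan and Singh [5] approximate it within $O(\log^2n\log\log n)$ in polynomial time.

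**Lemma 10.** *Under gid or aid, both nxe and gxd can be approximated within $O(n\log^3n)$.*

*Proof.* Let an optimal clustering $\mathcal O$ separate $k$ vertex pairs. We try all values of $k$ and keep the best result. Apply [5] to the set of all vertex pairs, and let $\mathcal C$ consist of the resulting components. It separates at least $k$ pairs, and $y:=\mathsf{nxe}(\mathcal C)$ satisfies $1\le y\le O(\log^3n)\,\mathsf{nxe}(\mathcal O)$. We restore feasibility by turning $O(y)$ vertices into singletons.

For gid, we have $\mathsf{sl}(\mathcal C)\ge\mathsf{sl}(\mathcal O)-y\ge-y$. While the slack is negative, some cluster $C$ contains a vertex of inner degree less than $\alpha(n_C-1)$. Isolating this vertex raises the slack by at least $1/q$, so $qy$ steps suffice.

For aid, note that $\mathcal C$ has at most $y+1$ clusters. Isolate $c(y+1)$ vertices, or all vertices if there are fewer. The fraction of clusters that are singletons is then at least $c/(c+1)\ge\alpha$.

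Each step cuts fewer than $n$ edges, and separated pairs stay separated. The result has $\mathsf{nxe}=O(ny)$ and $\mathsf{gxd}=O(ny/k)$. □

**Pairwise Conductance.** One unstarred combination remains.

**Lemma 11.** *Under aid, mpxc can be approximated within $O(n\log^2n)$.*

*Proof.* Let $d=m/n$. The optimum is at least $1/m$, so it suffices to achieve the value $O(\log^2n/d)$. Let $r=\lfloor d/(c'\ln n)\rfloor$ for a sufficiently large constant $c'$. If $r=0$, the singletons suffice.

Otherwise, observe that at least $d$ vertices have degree at least $d$, because the remaining vertices account for less than half of the total volume $2dn$. Turn $cr\le d$ of these high-degree vertices into singletons. The other vertices have total volume at least $dn$. Distribute them independently and uniformly among $r$ classes. The resulting clustering has $\mathsf{aid}\ge c/(c+1)\ge\alpha$.

By Chernoff bounds and a union bound, with probability at least 1/2:

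- every vertex $v$ has $O(\deg(v)/r+\log n)$ neighbors in each class, and
- every class has $O(n/r)$ vertices and volume at least $n$.

For the volume bound, the expectation is at least $c'n\ln n$ and each summand is less than $n$. There are polynomially many events, so pessimistic estimators [12] find such a distribution deterministically.

Every cluster $A$ now has $n_A/v_A=O(1/r)$. For a class $R\ne A$ we get

$$\frac{m_{A,R}}{v_A}=O\Big(\frac1r+\frac{n_A\log n}{v_A}\Big)=O\Big(\frac{\log n}{r}\Big).$$

Classes have larger volume than singletons, so this bounds the conductance of every pair that involves a class. Two singletons have conductance at most $1/d$. □

Lemmas 8, 10 and 11 together prove part 2 of Theorem 1.

## 5 Concluding Remarks

The conjecture of [7] holds at every fixed positive rational threshold, and the case α = 1 turns out to be atypical. With mid and nxe, for example, ratio 2 is achievable at α = 1, while $n^{2-\varepsilon}$ is out of reach at every α ∈ (0,1) unless P = NP.

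For the eight starred combinations we have shown only that the optimal exponent lies between 1 and 2. Our reductions also rely on the density constraint being met exactly. They leave room for bicriteria algorithms that may violate it, as those of Kannan, Vempala and Vetta [9] do for conductance.

## A Proof of Lemma 2 (Objectives on Block Graphs)

**Cells.** Consider a block $B=\operatorname{band}(s,e)$. Let $w\le s/2$ be the largest integer such that all pairs at cyclic distance at most $w$ are adjacent. Since $e\le s(w+1)$, we have $w\gtrsim N$. Divide $\mathbb Z_s$ into $\lceil4s/w\rceil$ intervals whose lengths differ by at most one, and call them *cells*. Each cell has $\gtrsim N$ and at most $w/2$ vertices. Hence any two consecutive cells form a clique.

We claim that

$$m_{S,B\setminus S}\gtrsim N|S|\qquad\text{for all }S\subseteq B\text{ with }|S|\le s/2.$$

Call a cell *heavy* if more than half of it lies in $S$. Not all cells are heavy. If some cell is, then a heavy cell next to a non-heavy one supplies $\gtrsim N^2$ cut edges. If none is, every vertex of $S$ has $\gtrsim N$ neighbors outside $S$ in its own cell. This proves the claim.

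A cluster contains at most half of any block whose home it is not. Consequently,

$$x_C\gtrsim tN\qquad\text{for every cluster $C$ with $t$ strays.}\tag{4}$$

Summing (4) gives $\mathsf{nxe}\gtrsim\mu N$, which proves (b) for nxe and gxd.

**Part (a).** The all-clustering has value 0. In any other clustering as in (a), only links are cut, and each cluster and its complement have $\gtrsim N$ vertices and volume $\gtrsim N^2$. This gives all the bounds.

It remains to prove (b) and (c) for the objectives of Table 1. Let $h$ be the number of cells, ℓ their minimum size, and φ the number of free vertices. Put $K=2\varphi+4n/\ell+4h\lesssim1$ and $k=|\mathcal C|$.

**Case $k\ge K$.** Call a cluster *small* if it has at most $\ell/2$ vertices and no free vertex. At most $\varphi+2n/\ell$ clusters are not small, so the number of small clusters is $k'\ge k/2\ge2h$.

Every vertex of a small cluster has at least $\ell/2$ neighbors outside the cluster. The isolating cut thus has expansion $\gtrsim N$ and, by (1), density and conductance $\gtrsim1$. Hence $\hat f\gtrsim N^2$ for all six isolated measures.

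Assign to each small cluster a cell that contains at least a $1/h$ fraction of its vertices. Two clusters with the same cell have cut density at least $1/h^2$. By convexity, the number of such pairs is at least

$$\frac{k'}2\Big(\frac{k'}h-1\Big)\ge\frac{k^2}{16h}.$$

So $\mathsf{apxd}\gtrsim1$, and (1) gives $\mathsf{apxe}\gtrsim1$ and $\mathsf{apxc}\gtrsim1/N$. Maxima dominate averages and $\mu\lesssim N$, so all claims of (b) and (c) follow.

**Case $k<K$.** Each average is at least the corresponding maximum divided by $K^2$, so it suffices to exhibit one bad cut of each kind.

For (b), some pair of clusters has $m_{A,B}\ge\mathsf{nxe}/K^2\gtrsim\mu N$, and $x_A\ge m_{A,B}$. The denominators are $\lesssim N$ for expansion and $\lesssim N^2$ for density and conductance. Thus $\hat f\gtrsim\mu N$.

For (c), let $C$ be an extra cluster with $t$ block vertices, all of which are strays. By (4) and connectivity, $x_C\gtrsim tN+1$. Some other cluster $D$ receives at least $x_C/K$ of these edges. Moreover, $n_C\lesssim t+1$ and $v_C\lesssim tN+1$.

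Both $(C,V\setminus C)$ and $(C,D)$ therefore have conductance $\gtrsim1$ and expansion $\gtrsim(tN+1)/(t+1)$. The last fraction is always at least 1. It is at least $N/2$ if $t\ge1$, which holds whenever there are no free vertices. The density bounds follow from (1). □

## B Proof of Theorem 1, Part 3 (Partitions into Cliques)

For α = 1, each of the three constraints says that all clusters are cliques. X3C remains NP-hard if every element lies in exactly three sets [6]. We apply the classic reduction to Partition into Triangles [4] to such an instance.

For each $S\in\mathcal S$ and $x\in S$, create a triangle $\{a_{S,x},b_{S,x},z_{S,x}\}$ and join $x$ to $a_{S,x}$ and $b_{S,x}$. Also join the three vertices $z_{S,x}$ of each $S$ into a triangle. Call the resulting graph $G_1$.

Its maximal cliques are the triangles of the forms $\{x,a,b\}$, $\{a,b,z\}$ and $\{z,z',z''\}$. Inspection of these forms shows that two disjoint triangles are joined by at most two edges. Elements have degree 6, vertices $z$ have degree 4, and vertices $a,b$ have degree 3.

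In a partition into triangles, the gadget of $S$ covers all elements of $S$ if its triangle $\{z,z',z''\}$ is used, and none otherwise. Hence $G_1$ has a triangle partition iff the instance is solvable. For each objective we now give a threshold that can be met exactly in this case.

**Maximum Pairwise Measures.** Every triangle has volume at least 10. A triangle partition therefore has $\mathsf{mpxd}\le2/9$, $\mathsf{mpxe}\le2/3$ and $\mathsf{mpxc}\le1/5$. Every other clique partition exceeds all three bounds:

- A cluster of size two has volume at most 9 and sends two edges to the cluster of a common neighbor. This cut has density at least $1/3$, expansion at least 1 and conductance at least $2/9$.
- A singleton yields a cut of density at least $1/3$ and expansion at least 1. Unless it is an element, it also yields conductance at least $1/4$.
- In the remaining case for conductance, all clusters are triangles or singleton elements. A singleton $x$ then sends two edges to a cluster $\{a_{S,x},b_{S,x},z_{S,x}\}$, which gives conductance $1/3$.

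**Isolated and Global Measures.** Take two copies of $G_1$ and join the two copies of each vertex of degree less than 6. After three rounds of this doubling we obtain a 6-regular graph $G_2$. No joining edge lies in a triangle, so $G_2$ has a triangle partition iff $G_1$ does. Let $n>7$ be its number of vertices.

A clique of size $s\le3$ has an isolating cut of expansion $7-s$, conductance $(7-s)/6$ and density $(7-s)/(n-s)$. All three values decrease strictly in $s$. So each of the six isolated measures is at least the value for $s=3$, with equality iff all clusters are triangles.

Likewise $\mathsf{nxe}\ge2n$, with equality iff all clusters are triangles. Finally, every non-edge is separated, so $\mathsf{gxd}=\mathsf{nxe}/(\mathsf{nxe}+\binom n2-m)$ increases strictly with nxe.

**Average Pairwise Measures.** Add $L=11n^2$ disjoint triangles to $G_2$, where $n$ still counts the vertices of $G_2$. Let $w$ be $1/9$ for apxd, $1/3$ for apxe and $1/18$ for apxc. Each intercluster edge contributes at least $w$ to the sum over cluster pairs, and exactly $w$ if it joins two triangles of $G_2$. A solvable instance thus has a clustering of value at most $2nw/\binom L2$.

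For an unsolvable instance, consider a clique partition that splits $j\le L$ of the added triangles. It cuts at least $2n+1+2j$ edges and has at most $L+n+2j$ clusters. With $\xi=(n+2j)/(L-1)\le3$, we have

$$\binom{L+n+2j}{2}\Big/\binom L2\le(1+\xi)^2\le1+5\xi<1+\frac{1+2j}{2n}.$$

Its value therefore exceeds $2nw/\binom L2$. □
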